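# A Simple Way to Bound the Error of a Learned Fair Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

FACE learns a metric for individual fairness by projecting out the directions in which comparable samples vary the most. Mukherjee, Yurochkin, Banerjee and Sun (2020) bound its error using two applications of the Davis–Kahan theorem, an eigengap estimate, and a concentration theorem for sample covariance matrices. We give a one-page proof from first principles. It compares the sample variance in two directions and averages one exponential moment over a ball. The resulting bound implies the original one, has explicit constants, and needs neither the original separation assumption nor its restriction on the confidence level. Its bias term does not involve the noise variance. The bound for a group of comparable samples follows by convexity.

## 1 Introduction

A machine learning model is individually fair if it gives close outputs to individuals who are close in a task-specific *fair metric* (Dwork et al., 2012). Such a metric is seldom given in advance. Mukherjee et al. (2020) proposed to estimate it from samples that humans judge to be comparable, by a method called FACE. Their main theorem, in Section 3.1 of their paper, bounds the operator norm error of this estimate. Their guarantee for fair training with FACE is built on that bound.

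We prove the theorem in full, and somewhat more, by a simpler argument. The error of FACE is the sine of the largest angle between the true and the estimated sensitive subspaces. Two unit vectors realize this angle, one in each subspace. The estimated vector has at least as much sample variance as the true one, but receives less variance from the sensitive attributes. Comparing these two facts bounds the angle. The only tools needed are the spectral and singular value decompositions, Tonelli's theorem, and the inequalities of Jensen and Markov.

Section 2 recalls the estimator and relates our argument to earlier ones. Section 3 states the error bounds for pairs and for groups. Complete proofs are in the Appendix.

## 2 Learning a fair metric from comparable samples

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Each sample has a known embedding $\varphi\in\mathbb R^d$. The squared fair distance between two samples is $\langle\varphi_1-\varphi_2,\Sigma_0(\varphi_1-\varphi_2)\rangle$, and the task is to estimate $\Sigma_0$.

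### 2.1 The FACE estimator

Let $z_1,\dots,z_n$ be the differences of the embeddings in $n$ comparable pairs. Under the factor model of Mukherjee et al. (2020), they are i.i.d. and centered, with covariance matrix

$$\Gamma=AA^\top+BB^\top+\sigma^2I. \tag{1}$$

The three terms come from the sensitive attributes, the relevant attributes, and noise. We use nothing else about the factor model. Put $k=\operatorname{rank}A\ge1$ and

$$a=\text{the smallest nonzero eigenvalue of }AA^\top,\qquad \beta=\|BB^\top\|.$$

In the original paper, $A,B,a$ are written $A_*,B_*,\lambda_{\min}(A_*A_*^\top)$.

The target is $\Sigma_0=I-P$, where $P$ is the orthogonal projector onto the *sensitive subspace* $\operatorname{ran}A$. FACE forms $S_n=\frac1n\sum_iz_iz_i^\top$ and collects orthonormal eigenvectors for its $k$ largest eigenvalues in a matrix $\hat U$. Ties may be broken arbitrarily. The estimate is

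$$\hat\Sigma=I-\hat P,\qquad \hat P=\hat U\hat U^\top.$$

The sub-Gaussian norm $\|z\|_{\psi_2}$ of a random vector is the least $K$ such that

$$\mathbb E\exp\big(\langle x,z\rangle^2/K^2\big)\le2\qquad\text{whenever }|x|\le1. \tag{2}$$

### 2.2 Two perturbations vs. one comparison

The original proof introduces a third subspace, the leading eigenspace of $\Gamma$. It applies the theorem of Davis and Kahan (1970) once to pass from $\operatorname{ran}A$ to this subspace, and again to pass from there to $\operatorname{ran}\hat U$. The second application needs the eigengap of $\Gamma$, which is estimated by the Courant–Fischer theorem. The bound on $\|S_n-\Gamma\|$ is quoted from Vershynin (2012, Remark 5.40), where it rests on a net of the sphere and Bernstein's inequality.

Our proof compares $\operatorname{ran}A$ with $\operatorname{ran}\hat U$ directly. It never locates an eigenvalue of $\Gamma$ or $S_n$, so it needs no eigengap, min–max principle or perturbation theorem. The probabilistic step shortens too. The error never exceeds one, so only the Gaussian part of the tail matters, and a single application of Markov's inequality covers it.

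### 2.3 Related work

**Variational bounds for eigenspaces.** Comparing two Rayleigh quotients is a familiar way to bound the error of a single leading eigenvector. For subspaces, Vu and Lei (2013, Corollary 4.1) compare traces and obtain a Frobenius norm bound. Our first step is a variant of their idea: comparing just one pair of principal vectors gives the operator norm, with no dependence on $k$. Principal vectors and their relation to projectors are classical (Stewart and Sun, 1990, Section I.5), as is their use in perturbation theory (Davis and Kahan, 1970). We prove the little that we need about them.

**Perturbation of low-rank matrices.** The closest statement to our deterministic inequality is Theorem 5 of Luo, Han and Zhang (2021). It bounds the sine of the largest angle by twice the norm of the perturbation divided by the smallest nonzero singular value of the signal. Its proof uses the Eckart–Young–Mirsky theorem. Applied directly here, it gives the bias $2(\beta+\sigma^2)/a$, which can exceed the original bias term. Subtracting a multiple of $I$ repairs this, but one must then check that the leading singular vectors are still the leading eigenvectors. The comparison of two directions avoids both that theorem and that check.

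**Concentration by averaging.** Averaging a bilinear form over two balls, in place of a net, is taken from Zhivotovskiy (2021, Section 2.1), who builds on the PAC-Bayesian method of Catoni and coauthors (see Catoni and Giulini, 2017). We shorten his argument in two places. Jensen's inequality replaces the entropy duality formula, and a standard termwise bound on the exponential series replaces the sub-exponential norm and moment estimates. Our reduction from groups to pairs is the averaging device of Hoeffding (1963, Section 5).

## 3 Theoretical properties of FACE

### 3.1 Pairwise comparisons

**Theorem 1.** *Let $z_1,\dots,z_n$ be i.i.d. centered random vectors with covariance (1) and $K=\|z_i\|_{\psi_2}<\infty$. Set $C=20K^2$ and $c=(16K^2)^{-2}$. For every $t\ge0$, with probability at least $1-e^{-ct^2}$,*

$$\|\hat\Sigma-\Sigma_0\|\le\frac\beta a+\frac\delta a,\qquad\text{where }\ \delta=\frac{C\sqrt d+t}{\sqrt n}. \tag{3}$$

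*In particular, if $a>\beta+\sigma^2$ and $t<(\sqrt n\,\tilde\gamma-C\sqrt d)\wedge(\sqrt{n\tilde\gamma}-C\sqrt d)$, then on the same event*

$$\|\hat\Sigma-\Sigma_0\|\le b+\frac{\delta\vee\delta^2}{\tilde\gamma-(\delta\vee\delta^2)}, \tag{4}$$

*where:*

1. $b=\Big(\dfrac{a}{\|BB^\top+\sigma^2I\|}-1\Big)^{-1}=\dfrac{\beta+\sigma^2}{a-\beta-\sigma^2}$;
2. $\tilde\gamma=a-\beta$.

The main theorem of Mukherjee et al. (2020) is (4), with probability $1-2e^{-ct^2}$ and unspecified constants $C,c$ depending only on $K$.

The two terms of (3) are a bias and a sampling error. The bias $\beta/a$ measures how much comparable samples differ in their relevant attributes. Unlike $b$, it does not involve $\sigma^2$. Thus (3) shows that FACE is consistent when $B=0$, whatever the noise level.

### 3.2 Group-wise comparisons

Now suppose the data are one group of comparable samples $\varphi_1,\dots,\varphi_n$ with an unknown common mean. We center the group, as Mukherjee et al. do in their Algorithm 1 and in their proof for this setting. That is, $\hat U$ consists of $k$ leading eigenvectors of $\sum_i(\varphi_i-\bar\varphi)(\varphi_i-\bar\varphi)^\top$, where $\bar\varphi$ is the sample mean.

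**Theorem 2.** *Let $\varphi_1,\dots,\varphi_n$, $n\ge2$, be i.i.d. with covariance (1) and $K=\|\varphi_i\|_{\psi_2}<\infty$. Then both conclusions of Theorem 1 hold with $C=80K^2$ and $c=(64K^2)^{-2}$.*

This implies the theorem in Section 3.2 of the original paper, whose bound is (4) with an additional term $t/n$.

**Remark.** Mukherjee et al. obtain their guarantee for training with SenSR by inserting (4) into results of Yurochkin, Bower and Sun (2020). The smaller bound (3) can be inserted in the same place. We do not reprove those results, and we do not treat EXPLORE, the second estimator in the original paper.

## 4 Summary and discussion

The error of FACE is decided by one pair of directions, and one comparison of variances controls it. Together with an exponential moment bound, this proves the guarantee for comparable pairs, and convexity extends it to groups. The argument also explains why isotropic noise causes no bias: it adds the same variance to both directions and cancels in the comparison.

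## References

Catoni, O. and Giulini, I. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

Davis, C. and Kahan, W. M. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46, 1970.

Dwork, C., Hardt, M., Pitassi, T., Reingold, O., and Zemel, R. Fairness through awareness. In *ITCS*, 2012.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Luo, Y., Han, R., and Zhang, A. R. A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. *Linear Algebra and its Applications*, 2021. arXiv:2008.01312.

Mukherjee, D., Yurochkin, M., Banerjee, M., and Sun, Y. Two simple ways to learn individual fairness metrics from data. In *ICML*, 2020. arXiv:2006.11439.

Stewart, G. W. and Sun, J.-G. *Matrix Perturbation Theory*. Academic Press, 1990.

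Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

Vu, V. Q. and Lei, J. Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics*, 41:2905–2947, 2013.

Yurochkin, M., Bower, A., and Sun, Y. Training individually fair ML models with sensitive subspace robustness. In *ICLR*, 2020. arXiv:1907.00020.

Zhivotovskiy, N. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.

## Appendix A: Proofs of the theorems in Section 3

### A.1 Proof of Theorem 1

**Step 1: compare two directions.** Let $S$ be any symmetric matrix, and let $\hat U$ consist of $k$ leading orthonormal eigenvectors of $S$. We show that

$$a\,\|P-\hat P\|\le\beta+2\|S-\Gamma\|. \tag{5}$$

Write $P=UU^\top$, where $U$ has $k$ orthonormal columns. Let $\kappa\in[0,1]$ be the smallest singular value of the square matrix $G=U^\top\hat U$, and put $s=\sqrt{1-\kappa^2}$. The matrices $(I-P)\hat U$ and $(I-\hat P)U$ have Gram matrices $I-G^\top G$ and $I-GG^\top$, so both have norm $s$. Hence, for every $w$,

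$$|(P-\hat P)w|^2=|P(I-\hat P)w|^2+|(I-P)\hat Pw|^2\le s^2|(I-\hat P)w|^2+s^2|\hat Pw|^2=s^2|w|^2.$$

So $\|P-\hat P\|\le s\le1$, and it suffices to bound $s$.

Take unit singular vectors $g,h$ with $Gh=\kappa g$ and $G^\top g=\kappa h$. The unit vectors $p=Ug$ and $q=\hat Uh$ satisfy

$$Pq=\kappa p,\qquad \hat Pp=\kappa q,\qquad \langle p,q\rangle=\kappa.$$

The vector $q$ lies in the span of the $k$ leading eigenvectors of $S$. The vector $r=p-\kappa q=(I-\hat P)p$ has length $s$ and lies in the span of the remaining eigenvectors. Therefore $q^\top Sr=0$ and $r^\top Sr\le s^2q^\top Sq$, which gives

$$p^\top Sp=\kappa^2q^\top Sq+r^\top Sr\le q^\top Sq. \tag{6}$$

On the other hand, $A^\top q=A^\top Pq=\kappa A^\top p$, and $|A^\top p|^2\ge a$ because $p\in\operatorname{ran}A$. Write

$$S=AA^\top+\big(\sigma^2+\tfrac\beta2\big)I+N,\qquad N=\big(BB^\top-\tfrac\beta2I\big)+(S-\Gamma).$$

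The multiple of $I$ cancels in (6), leaving

$$as^2\le|A^\top p|^2-|A^\top q|^2\le q^\top Nq-p^\top Np=(q-p)^\top N(q+p)\le2s\|N\|.$$

The last inequality uses $|q\pm p|^2=2\pm2\kappa$. Since $0\preceq BB^\top\preceq\beta I$, we have $2\|N\|\le\beta+2\|S-\Gamma\|$. This proves (5), the case $s=0$ being trivial.

**Step 2: average over a ball.** We show that, for $0<\lambda\le1$,

$$\mathbb E\exp\Big(\frac{\lambda n}{4K^2}\|S_n-\Gamma\|\Big)\le4^de^{n\lambda^2}. \tag{7}$$

Put $M=\lambda n(S_n-\Gamma)/K^2$. Fix $x,y$ in the unit ball and let $Y_i=\langle x,z_i\rangle\langle y,z_i\rangle/K^2$. Since $|Y_i|\le(\langle x,z_i\rangle^2+\langle y,z_i\rangle^2)/(2K^2)$, convexity and (2) give $\mathbb Ee^{|Y_i|}\le2$. Bounding the exponential series term by term,

$$\mathbb Ee^{\lambda Y_i}\le1+\lambda\,\mathbb EY_i+\lambda^2\,\mathbb E\big(e^{|Y_i|}-1\big)\le e^{\lambda\mathbb EY_i+\lambda^2}.$$

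As $x^\top My=\lambda\sum_i(Y_i-\mathbb EY_i)$, independence yields

$$\mathbb Ee^{x^\top My}\le e^{n\lambda^2}. \tag{8}$$

Now hold the data fixed and choose unit vectors $u,v$ with $u^\top Mv=\|M\|$. Let $\xi,\eta$ be independent and uniform on the unit ball. Then $\xi'=(u+\xi)/2$ and $\eta'=(v+\eta)/2$ are independent, with means $u/2$ and $v/2$. Each is uniform on a ball of radius $1/2$ inside the unit ball, so the density of $(\xi',\eta')$ is at most $4^d$ times that of $(\xi,\eta)$. By Jensen's inequality,

$$e^{\|M\|/4}\le\mathbb E_{\xi,\eta}\,e^{\xi'^\top M\eta'}\le4^d\,\mathbb E_{\xi,\eta}\,e^{\xi^\top M\eta}.$$

Take the expectation over the data, exchange the two expectations, and apply (8). This proves (7).

**Step 3: conclude.** We have $\|\hat\Sigma-\Sigma_0\|=\|P-\hat P\|\le1$, so (3) is trivial unless $\delta<a$. For a fixed unit vector $x\in\operatorname{ran}A$, (1) and (2) give $a\le\mathbb E\langle x,z_1\rangle^2\le K^2$. We may therefore take $\lambda=\delta/(16K^2)\le1$ in (7). By Markov's inequality,

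$$\mathbb P\big(2\|S_n-\Gamma\|>\delta\big)\le4^de^{n\lambda^2-2n\lambda^2}=4^d\exp\Big(-\big(\tfrac54\sqrt d+\sqrt c\,t\big)^2\Big)\le e^{-ct^2}, \tag{9}$$

since $\log4<25/16$. Together with (5) for $S=S_n$, this proves (3).

Finally, the restriction on $t$ in the second assertion says exactly that $\delta\vee\delta^2<\tilde\gamma$. Since $\beta/a\le b$ and $\tilde\gamma\le a$, each term of (3) is at most the corresponding term of (4). ∎

### A.2 Proof of Theorem 2

Let $m=\lfloor n/2\rfloor\ge n/4$. For a permutation $\pi$ of $\{1,\dots,n\}$, put

$$z_j^\pi=\frac{\varphi_{\pi(2j-1)}-\varphi_{\pi(2j)}}{\sqrt2}\quad(1\le j\le m),\qquad S^\pi=\frac1m\sum_{j=1}^mz_j^\pi(z_j^\pi)^\top.$$

For fixed $\pi$, the $z_j^\pi$ are i.i.d. and centered, with covariance $\Gamma$. They satisfy (2) with $2K^2$ in place of $K^2$, by convexity and the inequality $\langle x,z_j^\pi\rangle^2\le\langle x,\varphi_{\pi(2j-1)}\rangle^2+\langle x,\varphi_{\pi(2j)}\rangle^2$. Moreover,

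$$\bar S:=\frac1{n-1}\sum_i(\varphi_i-\bar\varphi)(\varphi_i-\bar\varphi)^\top=\frac1{2n(n-1)}\sum_{i\ne j}(\varphi_i-\varphi_j)(\varphi_i-\varphi_j)^\top=\frac1{n!}\sum_\pi S^\pi.$$

The exponential of a norm is convex, so applying (7) to each $S^\pi$ gives

$$\mathbb E\exp\Big(\frac{\lambda m}{8K^2}\|\bar S-\Gamma\|\Big)\le4^de^{m\lambda^2}\qquad(0<\lambda\le1).$$

As in Step 3, we may assume $\delta<a\le K^2$. With $\lambda=\delta/(32K^2)$, Markov's inequality gives

$$\mathbb P\big(2\|\bar S-\Gamma\|>\delta\big)\le4^de^{-m\lambda^2}\le4^d\exp\Big(-\big(\tfrac54\sqrt d+\sqrt c\,t\big)^2\Big)\le e^{-ct^2}.$$

Now (5) with $S=\bar S$ proves (3), and (4) follows as before. ∎
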